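# Counting the limits in convex simple multilevel optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth strongly convex function over the set obtained by minimizing $m$ smooth convex functions, one after the other, on a ball of $\mathbb R^n$, $n\ge2$. For $m=1$, the inertial method of Shehu, Vuong and Zemkoho converges to the solution without any qualification condition. We prove that their theorem has no analogue when $m\ge2$ and $n\ge3$. No algorithm that obtains each iterate from finitely many evaluations of functions, derivatives and proximal maps converges to the solution on all instances, even if it is randomized and the data are $C^\infty$. In this oracle model, exactly $\min\{m,n-1\}$ nested limits are necessary and sufficient. With fewer limits, the worst-case error is no smaller than that of returning the center of the ball. If Hölderian growth with unknown constants is assumed at $q$ prescribed levels among the first $m-1$, the exact number becomes $\min\{m-q,n-1\}$.

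## 1. Introduction

This paper concerns the problem
$$\min\ h(x)\quad\text{s.t.}\quad x\in X_m, \tag{1.1}$$
where $h:\mathbb R^n\to\mathbb R$ is smooth and strongly convex, and $X_m$ results from $m$ inner problems:
$$X_0:=B,\qquad X_j:=\operatorname*{argmin}_{x\in X_{j-1}}f_j(x),\quad j=1,\dots,m. \tag{1.2}$$
Here $B$ is the closed Euclidean unit ball and the functions $f_j$ are smooth and convex. The solution exists and is unique, and we denote it by $z$.

For $m=1$, this is a *simple bilevel problem* with inner objective $f_1+g$, where $g$ is the indicator function of $B$. Methods for such problems descend from Tikhonov regularization and include those of Cabot [4], Solodov [19], and Sabach and Shtern [15]. Shehu, Vuong and Zemkoho [17] add an inertial step to the last of these. Their method, iBiG-SAM, converges for every proper closed convex $g$ for which the inner problem is solvable. They also observe that partial calmness, the usual qualification condition of bilevel programming, can fail in this class. Their theorem needs no condition of that kind. Much of the later work concerns rates; see, e.g., [12, 18].

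The introduction of [17] recalls that Cabot's method extends to finitely many levels, and one may ask whether the unconditional convergence theorem extends too. The results for $m\ge2$ known to us all require something more. Some tie the parameters to the growth of the data or assume regularity conditions [4, 16]. Others impose a condition on the generated sequence [8], or pass to the limit in one regularization parameter at a time [13].

On the negative side, Cianciaruso, Colao, Muglia and Xu [5] showed that the iterated limit of [13] cannot be replaced by an unrestricted joint limit. Abernethy, Schapire and Syed [1] showed that a standard procedure for a related lexicographic max-min problem is unstable on some compact convex sets. Both statements concern particular schemes. The closest lower bound for a class of algorithms is due to Zhang, Chen, Xu and Zhang [20]: for simple bilevel problems, zero-respecting first-order methods cannot approximate the optimal value within a number of steps fixed in advance. This excludes a uniform rate but, as iBiG-SAM shows, it does not exclude convergence.

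We show that one more level excludes convergence as soon as $n\ge3$, and we determine the exact cost of every further level. Suppose that $n\ge2$ and that Hölderian growth is assumed at the levels in a set $J\subseteq\{1,\dots,m-1\}$, possibly empty. Then the least number of nested limits with which an oracle method can solve all instances is
$$\boxed{\ \min\{m-|J|,\ n-1\}.\ } \tag{1.3}$$
The lower bound allows randomization, derivatives of all orders and exact proximal steps. In the hard instances only one function is unknown, and it is $C^\infty$. The other inner objectives are linear and $h$ is a fixed quadratic. The construction also limits the bilevel theorem itself: without a constraint qualification, the term $g$ in [17] cannot be replaced by a sum $g_1+g_2$ accessed through separate proximal maps, whatever algorithm is used.

Subsection 2.1 defines the methods under consideration, and Subsection 2.2 collects the tools. The two upper bounds in (1.3) are proved in Section 3. The lower bound and its consequences are in Section 4, and Section 5 contains final comments.

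## 2. Computational setting and mathematical tools

### 2.1. Methods with several limits

Fix $m\ge1$, $n\ge2$, a set $J\subseteq\{1,\dots,m-1\}$, and constants $L_f>0$ and $L_h\ge\sigma>0$. These are known to the method. An *instance* is a tuple $(f_1,\dots,f_m,h)$ with the following properties.

**Assumption 2.1.**

- (a) Each $f_j:\mathbb R^n\to\mathbb R$ is convex and has an $L_f$-Lipschitz gradient.
- (b) The function $h:\mathbb R^n\to\mathbb R$ is $\sigma$-strongly convex and has an $L_h$-Lipschitz gradient.
- (c) For each $j\in J$ there are $\kappa>0$ and $\nu\ge1$, depending on the instance and unknown to the method, such that
$$f_j(x)-\min_{X_{j-1}}f_j\ \ge\ \kappa\operatorname{dist}(x,X_j)^\nu\qquad\forall x\in X_{j-1}.$$

A *query* is a pair $(x,\lambda)\in\mathbb R^n\times[0,\infty)^m$. The oracle returns the proximal point $y=\operatorname{prox}_{\sum_j\lambda_jf_j}(x)$, which is the unique solution of
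$$y+\sum_{j=1}^m\lambda_j\nabla f_j(y)=x. \tag{2.1}$$
It also returns the germs of $f_1,\dots,f_m,h$ at $y$, and thus their values and all derivatives that exist there. A method is *first-order* if it uses only $\lambda=0$ and reads only values and gradients.

**Definition 2.2.** A *finite procedure* is a rule that, on each instance, makes finitely many queries and returns a point of $\mathbb R^n$. The queries, the decision to stop and the output may depend on the previous answers in any way. An *$r$-limit method* is a family of finite procedures $\Gamma_{k_1,\dots,k_r}$, indexed by positive integers, such that
$$\hat z:=\lim_{k_r\to\infty}\cdots\lim_{k_1\to\infty}\Gamma_{k_1,\dots,k_r}$$
exists on each instance. A $0$-limit method is a single finite procedure. The method *solves* (1.1)–(1.2) if $\hat z=z$ on every instance.

In a *randomized* method the procedures also depend on a random seed. On each instance the queries and outputs are then required to be random variables, and the limits are taken in probability.

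An ordinary convergent algorithm, such as iBiG-SAM, is a $1$-limit method. So is one with line searches, restarts or inner loops of any finite length. The least $r$ for which a problem can be solved is its *Solvability Complexity Index* in the sense of [2, 7].

### 2.2. Tools from descriptive set theory and convex analysis

All spaces in this subsection are separable metric spaces. The open sets form the class $\Sigma^0_1$. Complements of $\Sigma^0_r$ sets form $\Pi^0_r$, and countable unions of $\Pi^0_r$ sets form $\Sigma^0_{r+1}$. In the Cantor space $\mathcal C:=\{0,1\}^{\mathbb N}$ we write $\Pi^0_0$ for the clopen sets, so that the last rule also holds for $r=0$.

A map is *of class $r$* if preimages of open sets belong to $\Sigma^0_{r+1}$. Class $0$ thus means continuous. The following facts are classical.

**Lemma 2.3** (see [9, §§22, 24] and [10, §31]).

- (i) A finite tuple of maps of class $r$ is of class $r$. The composition of maps of classes $r$ and $r'$ is of class $r+r'$.
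- (ii) A pointwise limit of a sequence of maps of class $r$ is of class $r+1$. A uniform limit is of class $r$.
- (iii) A map is of class $r$ if its domain is covered by countably many $\Sigma^0_{r+1}$ sets on each of which it is of class $r$.
- (iv) For $r\ge1$, a map of class $r$ into $\mathbb R^n$ is a pointwise limit of a sequence of maps of class $r-1$.
- (v) For every $r\ge1$, some subset of $\mathcal C$ belongs to $\Sigma^0_r\setminus\Pi^0_r$.

Let $\mathcal K$ be the space of nonempty compact convex subsets of $B$ with the Hausdorff metric. Let $\mathcal F$ consist of the restrictions to $B$ of differentiable convex functions on $\mathbb R^n$, with the norm of $C^1(B)$. Put
$$M(K,\phi):=\operatorname*{argmin}_K\phi,\qquad (K,\phi)\in\mathcal K\times\mathcal F.$$
A map $t\mapsto K(t)\in\mathcal K$ is *upper semicontinuous* if $\{(t,x):x\in K(t)\}$ is closed.

**Lemma 2.4.**

- (i) An upper semicontinuous map into $\mathcal K$ is of class $1$. It is continuous if, in addition, $\{t:K(t)\cap O\ne\emptyset\}$ is open for every open $O$.
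- (ii) The map $M$ is upper semicontinuous. In particular, the minimizer of a strongly convex $\phi$ over $K$ depends continuously on $(K,\phi)$.
- (iii) The gradient $\nabla\phi$ is constant on $M(K,\phi)$, and its value there depends continuously on $(K,\phi)$.

*Proof.* The topology of $\mathcal K$ is second countable and is generated by the sets $\{K:K\subseteq O\}$ and $\{K:K\cap O\neq\emptyset\}$ with $O$ open. Under an upper semicontinuous map, the first kind has an open preimage. The second kind has a $\Sigma^0_2$ preimage, because $O$ is a countable union of compact sets. This gives (i). Assertion (ii) follows by passing to the limit in the inequality defining a minimizer.

The constancy in (iii) is due to Mangasarian [11]. If $x,\bar x\in M(K,\phi)$ and $v=\nabla\phi(\bar x)$, then
$$\phi(x)=\phi(\bar x)\le\phi(\bar x)+\langle v,x-\bar x\rangle\le\phi(x).$$
Hence $x$, like $\bar x$, minimizes $\phi-\langle v,\cdot\rangle$ on $\mathbb R^n$, and so $\nabla\phi(x)=v$. Continuity follows from (ii) and the compactness of $B$. ∎

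## 3. The methods and their convergence analysis

The first method is an iterated Tikhonov regularization in the spirit of [13]. At the levels with Hölderian growth, consecutive weights are coupled, an idea that goes back at least to [4]. Put $\ell:=m-|J|$, and let $j_1<\dots<j_\ell=m$ be the levels outside $J$.

**Algorithm 3.1** (the procedure $\Gamma_{k_1,\dots,k_\ell}$).

- **Step 1.** Set $\lambda_{j_t}:=k_t$ for $t=1,\dots,\ell$. For $j\in J$, in decreasing order, set $\lambda_j:=\exp(\lambda_{j+1})$.
- **Step 2.** Put $L:=L_h+L_f\sum_j\lambda_j$. Starting from $0$, apply $\lceil (L/\sigma)\ln k_1\rceil$ projected gradient steps with stepsize $1/L$ to
$$\min_{x\in B}\ h(x)+\sum_{j=1}^m\lambda_jf_j(x), \tag{3.1}$$
and return the last iterate.

**Theorem 3.2.** *Under Assumption 2.1, Algorithm 3.1 is a first-order $(m-|J|)$-limit method that solves (1.1)–(1.2).*

*Proof.* Each gradient step reduces the distance to the solution of (3.1) by the factor $1-\sigma/L$. The output is therefore within $1/k_1$ of that solution, and it suffices to treat the exact solutions.

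Put $j_0:=0$. Fix $t$ and $k_{t+1},\dots,k_\ell$, and write $a:=j_{t-1}$, $b:=j_t$, $k:=k_t$ and
$$H:=h+\sum_{j>b}\lambda_jf_j,\qquad \Psi:=H+\sum_{a<j\le b}\lambda_jf_j.$$
The function $H$ does not depend on $k$. Let $u_a$ minimize $\Psi$ over $X_a$, and let $w$ minimize $H$ over $X_b$. We claim that $u_a\to w$ as $k\to\infty$. Applying the claim for $t=1,\dots,\ell$ in turn proves the theorem.

For $a<j<b$, let $u_j$ be the projection of $u_{j-1}$ onto $X_j$, and put $d_j:=\|u_j-u_{j-1}\|\le2$. Such a $j$ belongs to $J$. The functions $f_i$ with $i<j$ are constant on $X_{j-1}$, and $\lambda_{j+1}\ge\dots\ge\lambda_b=k\ge1$. Therefore
$$\Psi(u_{j-1})-\Psi(u_j)\ \ge\ \kappa e^{\lambda_{j+1}}d_j^{\nu}-C\lambda_{j+1}d_j,$$
where $C$ is independent of $k$.

The right-hand side is at least $d_j-o(1)$. Indeed, if $d_j\le\lambda_{j+1}^{-2}$, then $(C\lambda_{j+1}+1)d_j\le(C+1)/k$. Otherwise the first term exceeds $\kappa e^{\lambda_{j+1}}\lambda_{j+1}^{-2\nu}$, which is larger than $2(C\lambda_{j+1}+1)$ for large $k$.

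Sum over $j$ and use $\Psi(u_a)\le\Psi(w)$. Since $u_{b-1}$ and $w$ both lie in $X_{b-1}$, we obtain
$$H(u_{b-1})-H(w)+k\bigl(f_b(u_{b-1})-f_b(w)\bigr)+\sum_{a<j<b}d_j\ \le\ o(1). \tag{3.2}$$
The last two terms on the left are nonnegative, and $H$ is bounded on $B$. Every cluster point $u$ of $u_{b-1}$ therefore lies in $X_b$ and satisfies $H(u)\le H(w)$. Hence $u_{b-1}\to w$. Now (3.2) gives $\sum_j d_j\to0$, so $u_a\to w$. ∎

**Remark 3.3.** For semialgebraic or real-analytic $f_j$, the Łojasiewicz inequality [3, Theorem 6.4] gives Hölderian growth at every level. One limit then suffices for all $m$ and $n$.

The second upper bound depends only on the dimension. For $f=(f_1,\dots,f_m)\in\mathcal F^m$, let $\Lambda(K,f)$ be the set $X_m$ obtained from (1.2) with $X_0=K$. It is the set of lexicographic minimizers of $f$ over $K$. Hence, for $K'\in\mathcal K$,
$$\Lambda(K,f)\subseteq K'\subseteq K\quad\Longrightarrow\quad\Lambda(K',f)=\Lambda(K,f). \tag{3.3}$$
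Let $\mathcal K_d:=\{K\in\mathcal K:\dim K\le d\}$.

**Lemma 3.4.** *For every $m$ and every $0\le d\le n$, the map $\Lambda$ is of class $d$ on $\mathcal K_d\times\mathcal F^m$.*

*Proof.* We use induction on $d$. For $d=0$ we have $\Lambda(K,f)=K$.

Let $d\ge1$, and let $A_j$ be the set of pairs $(K,f)$ for which $f_1,\dots,f_j$ have a common minimizer over $K$. These sets are closed and decreasing, and $A_1$ is the whole space. On $A_j$, the set $X_j=M(K,f_1+\dots+f_j)$ is of class $1$. This settles the piece $A_m$. By Lemma 2.3(iii), it remains to treat each $\Sigma^0_2$ set $A_{j-1}\setminus A_j$, $2\le j\le m$.

On this set put $Y:=X_{j-1}$, and let $y$ be the point of least norm in $M(K,f_j)$. The triple $(Y,y,f)$ is of class $1$. Let $v$ be the value of $\nabla f_j$ on $X_j=M(Y,f_j)$, and put $\alpha:=\min_Y\langle v,\cdot\rangle$. By Lemma 2.4(iii), $v$ and $\alpha$ are continuous functions of $(Y,f_j)$.

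The optimality condition gives $\langle v,\bar x\rangle=\alpha$ for $\bar x\in X_j$. Since $Y$ misses $M(K,f_j)$, we have $f_j(y)<f_j(\bar x)$, and convexity yields $\langle v,y\rangle<\alpha$. Define
$$K':=\Bigl\{y+\frac{\alpha-\langle v,y\rangle}{\langle v,x-y\rangle}\,(x-y):\ x\in Y\Bigr\}.$$
The denominators are at least $\alpha-\langle v,y\rangle>0$, so $K'$ depends continuously on $(Y,y,f_j)$.

The set $K'$ is the section of $\operatorname{conv}(Y\cup\{y\})$ by the hyperplane $\langle v,\cdot\rangle=\alpha$. It is thus compact and convex, and $X_j\subseteq K'\subseteq K$. The point $y\in K$ is off the hyperplane, so $\dim K'\le d-1$. By (3.3) and the induction hypothesis, $\Lambda(K,f)=\Lambda(K',f)$ is of class $1+(d-1)$. ∎

An exact oracle can test whether a gradient vanishes. This saves one more limit.

**Theorem 3.5.** *Let $n\ge2$. Under Assumption 2.1(a)–(b), for every $m$, some first-order $(n-1)$-limit method solves (1.1)–(1.2).*

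*Proof.* For each rational point of $B$, consider the values and first partial derivatives of the data there. For each such number and each rational $t$, record whether the number is less than $t$ and whether it equals $t$. Listed in a fixed order, these bits form the *code* of the instance. Each bit costs one query.

Let $\mathcal N\subseteq\mathcal C$ be the set of codes. A code determines the data on $B$. Since the gradients are uniformly Lipschitz, the data depend continuously on the code in the norm of $C^1(B)$. We show that $X_m$ is of class $n-1$ on $\mathcal N$.

Let $O_j$ be the set of codes for which $X_j$ has interior points, so that $\mathcal N=O_0\supseteq O_1\supseteq\dots\supseteq O_m$. On $O_j$, the functions $f_1,\dots,f_j$ are constant on an open subset of $X_j$. Their gradients vanish there, and hence
$$X_j=\{x\in B:\nabla f_1(x)=\dots=\nabla f_j(x)=0\}. \tag{3.4}$$
A code thus lies in $O_j$ exactly when these gradients vanish at some $n+1$ affinely independent rational points of $B$. In particular, $O_j$ is open.

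By (3.4), $X_j$ is upper semicontinuous on $O_j$. An open set that meets $X_j$ contains a rational point of $X_j$, and this point stays in $X_j$ for all nearby codes. So $X_j$ is continuous on $O_j$. This settles the piece $O_m$, and it remains to treat each $\Sigma^0_2$ set $V:=O_{j-1}\setminus O_j$, $1\le j\le m$.

On $V$, the set $X_j=M(X_{j-1},f_j)$ is upper semicontinuous and has dimension at most $n-1$. Let $V_k$ consist of the codes in $V$ for which $X_j$ contains an $(n-1)$-dimensional disc of radius $1/k$. Suppose that codes in $V_k$ converge to a code in $V$. Every cluster point of the corresponding discs is a disc of the same dimension and radius. It lies in the set $X_j$ of the limiting code and therefore spans its affine hull.

It follows that $V_k$ is closed in $V$ and that the hyperplane $\operatorname{aff}X_j$ varies continuously on $V_k$. So does the disc $B\cap\operatorname{aff}X_j$. By (3.3) and Lemma 3.4,
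$$X_m=\Lambda(B\cap\operatorname{aff}X_j,f)\quad\text{is of class }n-1\text{ on }V_k.$$

**Case 1:** $n\ge3$. On $V_\infty:=V\setminus\bigcup_kV_k$ we have $\dim X_j\le n-2$. Hence $X_m=\Lambda(X_j,f)$ is of class $1+(n-2)$ there. Relative to $V$, the set $V_\infty$ belongs to $\Pi^0_2\subseteq\Sigma^0_n$. By Lemma 2.3(iii), $X_m$ is of class $n-1$ on $V$.

**Case 2:** $n=2$. The map equal to $X_m$ on $V_k$ and to $X_j$ on $V\setminus V_k$ is of class $1$. Off $V_k$, the set $X_j$ has diameter less than $2/k$ and contains $X_m$. These maps therefore converge uniformly to $X_m$, which is thus of class $1$ on $V$.

By Lemma 2.4(ii), $z$ is also of class $n-1$ on $\mathcal N$. By Lemma 2.3(iv), it is an iterated limit of continuous maps $\Phi_{k_1,\dots,k_{n-1}}:\mathcal N\to\mathbb R^n$. Let $\Gamma_{k_1,\dots,k_{n-1}}$ read the code until the values of $\Phi_{k_1,\dots,k_{n-1}}$ compatible with the bits read have diameter at most $1/k_1$, and then return one of these values. By continuity, it stops after finitely many queries. These procedures form the required method. ∎

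## 4. The lower bound and its consequences

Throughout this section,
$$r:=\min\{m-|J|,\,n-1\},$$
and $S\subseteq\mathcal C$ is a fixed set in $\Sigma^0_r\setminus\Pi^0_r$. We construct instances indexed by $\xi\in\mathcal C$ whose solutions reveal whether $\xi\in S$, while each procedure of a given method sees only finitely many bits of $\xi$. The use of the Borel hierarchy to bound numbers of limits from below is known from spectral computation [6].

Say that a family of nonempty sets $C(\xi)\subseteq[0,1]^d$, $\xi\in\mathcal C$, has *order $k$* if there are affine functions $a_1,a_2,\dots$ and sets $U_1,U_2,\ldots\in\Pi^0_k$ such that
$$C(\xi)=\{u\in[0,1]^d:\ a_i(u)\le0\ \text{ for all } i \text{ with }\xi\in U_i\}. \tag{4.1}$$
The next lemma lowers the order at the price of one variable and one linear objective.

**Lemma 4.1.** *Let $C$ have order $k\ge1$ in $[0,1]^d$. There is a family $C'$ of order $k-1$ in $[0,1]^{d+1}$ such that, for every $\xi$, the set of minimizers of the last coordinate over $C'(\xi)$ is the product of $C(\xi)$ with a point.*

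*Proof.* Rescale so that $a_i\le1$ on the cube, and define
$$\psi_\xi(u):=\sum_{i:\ \xi\in U_i}2^{-i}\max\{a_i(u),0\}+\sum_{i:\ \xi\notin U_i}2^{-i}\ \in[0,1].$$
The second sum does not depend on $u$. The first vanishes exactly on the nonempty set $C(\xi)$. Hence
$$C'(\xi):=\{(u,t)\in[0,1]^{d+1}:\ t\ge\psi_\xi(u)\}$$
has the required set of minimizers.

Since $a_i\le1$, the function $\psi_\xi$ is the supremum, on the cube, of the affine functions
$$\sum_{i\in I}2^{-i}a_i+\sum_{i\in I'}2^{-i},$$
where $I,I'$ range over the disjoint finite sets of indices with $\xi\notin\bigcup_{i\in I'}U_i$. No condition on $\xi$ is attached to $I$. For each pair $(I,I')$, the admissible $\xi$ form a $\Sigma^0_k$ set, which is a countable union of $\Pi^0_{k-1}$ sets. Listing each resulting inequality once for each of these sets puts $C'$ in the form (4.1), with order $k-1$. ∎

Start with
$$C_1(\xi):=\{1\}\ \text{ if }\xi\in S,\qquad C_1(\xi):=[0,1]\ \text{ if }\xi\notin S.$$
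This family has order $r-1$: write $S=\bigcup_iU_i$ with $U_i\in\Pi^0_{r-1}$ and take $a_i(u)=1-u$. Applying Lemma 4.1 $r-1$ times gives a family $C_r(\xi)\subseteq[0,1]^r$ of order $0$. Minimizing $u_r,u_{r-1},\dots,u_2$ in turn over $C_r(\xi)$ leaves the product of $C_1(\xi)$ with a point.

**Example 4.2.** For $r=2$, one can let $S$ be the set of sequences with finitely many ones, with $U_i=\{\xi:\xi_k=0\text{ for all }k\ge i\}$. Then
$$C_2(\xi)=\{u\in[0,1]^2:\ u_2\ge1-\tau u_1\},\qquad \tau=\sum_{i:\ \xi\in U_i}2^{-i}.$$
Each further one in $\xi$ makes this triangle thinner. If there are finitely many ones, its lowest point has $u_1=1$. Otherwise it collapses to a horizontal segment, on which the outer objective can select the opposite end. ∎

A single exact query could reveal infinitely many bits of $\xi$. To prevent this, we place the sets in a hyperplane that the method never queries. The next lemma is a smooth version of the classical resisting oracle for bisection; compare [14].

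Let $\vartheta$ be the convolution of $t\mapsto\max\{t,0\}$ with an even $C^\infty$ probability density that is positive exactly on $(-1,1)$. Then $\vartheta$ is convex, equals $\max\{t,0\}$ for $|t|\ge1$, and is positive exactly for $t>-1$. Moreover, $0\le\vartheta'\le1$ and all higher derivatives are bounded.

**Lemma 4.3.** *There are convex $C^\infty$ functions $q_c:\mathbb R\to[0,\infty)$, $c\in\mathbb R$, with the following properties.*

- (i) *The function $q_c$ vanishes exactly at $c$. Each of its derivatives of order at least one is bounded, uniformly in $c$.*
- (ii) *If $c$ is irrational and $s\ne c$, then $s$ has a neighborhood on which $q_{c'}=q_c$ for all $c'$ close enough to $c$.*

*Proof.* For $k\ge1$ put $\beta_k:=2^{-k^2}$ and $b_k:=4^{-k}(\lfloor4^kc\rfloor+2)$, so that $4^{-k}<b_k-c\le2\cdot4^{-k}$. Define
$$t_k:=b_k+\frac{\beta_{k+1}}{\beta_k-\beta_{k+1}}(b_k-b_{k+1}).$$
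The fraction is at most $1/7$, and $0<b_k-b_{k+1}<2\cdot4^{-k}$. Hence $4^{-k}<t_k-c<3\cdot4^{-k}$. Also
$$(\beta_k-\beta_{k+1})(s-t_k)=\beta_k(s-b_k)-\beta_{k+1}(s-b_{k+1}). \tag{4.2}$$

Consider
$$p_c(s):=\sum_{k\ge1}(\beta_k-\beta_{k+1})\,4^{-k}\,\vartheta\bigl(4^k(s-t_k)\bigr).$$
Since $\sum_k\beta_k4^{ik}<\infty$ for every $i$, this is a convex $C^\infty$ function with the derivative bounds in (i). It vanishes for $s\le c$.

If $s\ge c+4^{1-N}$, then $4^k(s-t_k)\ge1$ for all $k\ge N$. By (4.2), the terms with $k\ge N$ then add up to $\beta_N(s-b_N)>0$. On this half-line, $p_c$ is therefore positive and given by a formula involving only $b_1,\dots,b_N$. These numbers are constant near an irrational $c$. The function $q_c(s):=p_c(s)+p_{-c}(-s)$ has all the required properties. ∎

Fix $\rho\in(0,1)$, and choose $\delta>0$ with $\rho^2+(n-1)\delta^2<1$. Let $D(\xi)\subseteq\mathbb R^{n-1}$ be the image of $C_r(\xi)$ under
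$$u\mapsto\bigl(\rho(2u_1-1),\ \delta u_2,\dots,\delta u_r,\ 0,\dots,0\bigr).$$
Since $C_r$ has order $0$, there are affine functions $a_i$ and clopen sets $U_i$ such that
$$D(\xi)=\{w\in\mathbb R^{n-1}:\ a_i(w)\le0\ \text{ for all } i\text{ with }\xi\in U_i\}.$$
The inequalities describing the image of the cube are included, with $U_i=\mathcal C$. After rescaling, we may assume that $|a_i(w)|\le2^{-i}(1+\|w\|)$.

Put $\chi(t):=\vartheta(t-1)$. For $c\in(0,\delta)$ and $x=(w,s)\in\mathbb R^{n-1}\times\mathbb R$, define
$$F_{\xi,c}(w,s):=q_c(s)+\sum_{i:\ \xi\in U_i}2^{-i}\,\chi\bigl(a_i(w)-q_c(s)\bigr). \tag{4.3}$$

**Lemma 4.4.**

- (i) *$F_{\xi,c}$ is convex and $C^\infty$, and its Hessian is bounded uniformly in $x$, $\xi$ and $c$.*
- (ii) *$F_{\xi,c}\ge0$, and its zero set is $D(\xi)\times\{c\}$, which lies in the interior of $B$.*
- (iii) *$\partial_nF_{\xi,c}(y)=0$ whenever $y_n=c$.*
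- (iv) *If $c$ is irrational and $y_n\ne c$, then $F_{\xi',c'}$ and $F_{\xi,c}$ have the same germ at $y$ for all $(\xi',c')$ near $(\xi,c)$.*

*Proof.* Put $\gamma_i(w,s):=a_i(w)-q_c(s)$. By the bounds on $a_i$, $q_c$ and $\chi$, the series and all its termwise derivatives converge locally uniformly. With sums over the indices in (4.3),
$$\nabla^2F_{\xi,c}=\Bigl(1-\sum2^{-i}\chi'(\gamma_i)\Bigr)q_c''\,e_ne_n^{\top}+\sum2^{-i}\chi''(\gamma_i)\,\nabla\gamma_i\nabla\gamma_i^{\top}.$$
Both terms are positive semidefinite and uniformly bounded, which proves (i). Assertion (ii) holds because $\chi\ge0$ is positive exactly on $(0,\infty)$. Assertion (iii) follows from $q_c'(c)=0$.

For (iv), Lemma 4.3 gives a bounded neighborhood of $y$ and an $\eta>0$ such that $q_{c'}=q_c\ge\eta$ there for all $c'$ near $c$. On this neighborhood $a_i\le\eta$ for all large $i$, so the corresponding terms vanish. The finitely many remaining sets $U_i$ are clopen, and membership in them is locally constant. ∎

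We can now define the hard instance $P_{\xi,c}$. Recall that $j_1<\dots<j_r$ lie outside $J$. Put
$$f_{j_1}:=\mu F_{\xi,c},\qquad f_{j_t}(x):=x_{r+2-t}\quad(2\le t\le r),\qquad h(x):=\frac\sigma2\|x+e_1\|^2,$$
and let all other $f_j$ be zero. Here $\mu>0$ is a constant, independent of $(\xi,c)$, small enough for Assumption 2.1(a). Assumption 2.1(c) holds because $f_j=0$ and $X_j=X_{j-1}$ for $j\in J$.

By Lemma 4.4(ii), $X_{j_1}=D(\xi)\times\{c\}$. By the construction of $C_r$, the set $X_m$ is a single point with first coordinate $\rho$ if $\xi\in S$. Otherwise it is the product of $[-\rho,\rho]$ with a point. The first coordinate of the solution is therefore
$$z_1=\rho\ \text{ if }\xi\in S,\qquad z_1=-\rho\ \text{ if }\xi\notin S. \tag{4.4}$$

**Lemma 4.5.** *Given countably many finite procedures, possibly randomized, there is a $c\in(0,\delta)$ such that, for almost every seed, the output of each procedure on $P_{\xi,c}$ is a locally constant function of $\xi\in\mathcal C$.*

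*Proof.* We first establish the following property.

> $(\ast)$ If $c$ is irrational, a query with $x_n\ne c$ receives the same answer on $P_{\xi',c'}$ for all $(\xi',c')$ near $(\xi,c)$.

The linear objectives do not involve the last coordinate, since $r\le n-1$. By (2.1) and Lemma 4.4(iii), $y_n=c$ would thus imply $x_n=c$. Hence $y_n\ne c$, and by Lemma 4.4(iv) all nearby instances have the same germs at $y$. The same point $y$ solves (2.1) for them, which proves $(\ast)$.

Let $Q$ be a countable dense subset of $\mathcal C\times(0,\delta)$. Run every procedure on every instance indexed by $Q$. The last coordinates of the query points form countably many random variables, and each of these has at most countably many atoms. Choose an irrational $c\in(0,\delta)$ that is not an atom of any of them. For almost every seed, none of these runs queries a point with $x_n=c$. Fix such a seed.

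Suppose that some procedure, run on some $P_{\xi,c}$, queries a point with $x_n=c$, and consider the first such query. By $(\ast)$, the finitely many earlier answers are unchanged on a neighborhood of $(\xi,c)$. That neighborhood contains an element of $Q$, on which the procedure makes the same query. This contradicts the choice of the seed.

Thus $(\ast)$ applies to every query made on $P_{\xi,c}$. Each run is finite, so its output is locally constant in $\xi$. ∎

**Theorem 4.6.** *Let $n\ge2$, $r=\min\{m-|J|,n-1\}$ and $0<\rho<1$. Consider instances satisfying Assumption 2.1 and possibly randomized methods using the oracle of Subsection 2.1.*

- (a) *For every $(r-1)$-limit method there is an instance with $C^\infty$ data on which $\mathbb E\|\hat z-z\|\ge\rho$.*
- (b) *If $r\ge2$, then for every sequence of finite procedures $\Gamma_k$, convergent or not, there is an instance with $C^\infty$ data on which*
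$$\limsup_{k\to\infty}\mathbb E\|\Gamma_k-z\|\ge\rho.$$

*Consequently, the least number of limits with which (1.1)–(1.2) can be solved is exactly $r$.*

*Proof.* Choose $c$ by Lemma 4.5 for the procedures of the method, and put $\pi(x):=\max\{-1,\min\{1,x_1\}\}$. By dominated convergence, for each procedure $\Gamma$ the function
$$\xi\mapsto\mathbb E\,\pi\bigl(\Gamma(P_{\xi,c})\bigr) \tag{4.5}$$
is continuous on $\mathcal C$.

(a) Since $\pi$ is bounded and continuous, limits in probability pass through the expectation in (4.5). By Lemma 2.3(ii), the function $G(\xi):=\mathbb E\,\pi(\hat z(P_{\xi,c}))$ is of class $r-1$.

Suppose that $\mathbb E\|\hat z-z\|<\rho$ on every $P_{\xi,c}$. Then $|G(\xi)-z_1|<\rho$ for every $\xi$, and (4.4) gives
$$\mathcal C\setminus S=\{\xi:G(\xi)<0\}\in\Sigma^0_r.$$
This contradicts $S\notin\Pi^0_r$.

(b) Let $G_k$ be the function (4.5) for $\Gamma_k$. If the assertion fails, then for each $\xi$ the number $G_k(\xi)$ is eventually nonzero with the sign of $z_1$. Hence
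$$\mathcal C\setminus S=\bigcup_N\bigcap_{k\ge N}\{\xi:G_k(\xi)\le0\}\in\Sigma^0_2\subseteq\Sigma^0_r,$$
which is the same contradiction.

A method with fewer than $r-1$ limits becomes an $(r-1)$-limit method when dummy indices are added. The last assertion therefore follows from (a) and Theorems 3.2 and 3.5. ∎

**Remark 4.7.** The constant output $0$ has error at most $1$ on every instance. The optimal worst-case error is thus exactly $1$ with fewer than $r$ limits, and $0$ with $r$ limits. When $J=\emptyset$, we have $j_1=1$ and the ball constraint is inactive in the hard instances. The lower bound then also holds for the unconstrained problem with $X_0=\mathbb R^n$.

The method of Theorem 3.5 tests gradients for equality with zero. The next result shows that some discontinuous operation is needed for the limit it saves.

**Proposition 4.8.** *Identify the instances satisfying Assumption 2.1 with their restrictions to $B$, equipped with the norm of $C^1(B)$. The solution map is of class $r':=\min\{m-|J|,n\}$ and of no smaller class.*

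*Proof.* The solution of (3.1) is continuous in the data, so the proof of Theorem 3.2 gives class $m-|J|$. Lemma 3.4 with $K=B$ gives class $n$.

For the converse, repeat the construction with $r'$ in place of $r$ and without the variable $s$. Thus $D(\xi)\subseteq\mathbb R^n$ and
$$F_\xi(w)=\sum_{i:\ \xi\in U_i}2^{-i}\chi(a_i(w)).$$
The instance depends continuously on $\xi$, and (4.4) still holds. If the solution map were of class $r'-1$, then $\mathcal C\setminus S$ would belong to $\Sigma^0_{r'}$, a contradiction. ∎

For example, when $m=n=2$ and $J=\emptyset$, a convergent algorithm exists, but its iterates cannot all be continuous functions of the data in this norm.

Finally, we return to simple bilevel problems and split the nonsmooth term of [17] into two.

**Corollary 4.9.** *In $\mathbb R^4$, consider the problems*
$$\min\ \tfrac12\|x+e_1\|^2\quad\text{s.t.}\quad x\in\operatorname{argmin}\,(f+g_1+g_2).$$
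*Here $f(x)=x_2$, $g_2$ is the indicator function of the hyperplane $x_4=0$, and $g_1$ is the indicator function of a closed convex set that meets this hyperplane in a nonempty subset of $B$. Let $\Gamma_k$ be finite procedures, possibly randomized, that access $g_1$ only through its proximal map. For every $\rho\in(0,1)$, one of these problems has a solution $z$ with $\limsup_k\mathbb E\|\Gamma_k-z\|\ge\rho$.*

*Proof.* Take the functions $F=F_{\xi,c}$ constructed for $m=2$, $n=3$ and $J=\emptyset$, and let $g_1$ be the indicator function of the epigraph of $F$. Then $g_1+g_2$ is the indicator function of $\{F=0\}\times\{0\}$. The solution is that of $P_{\xi,c}$ with a zero appended, so (4.4) holds.

The projection of $(x,t)\in\mathbb R^3\times\mathbb R$ onto the epigraph is $(y,\max\{t,F(y)\})$, where $y$ is the unique solution of
$$y+\max\{F(y)-t,0\}\,\nabla F(y)=x.$$
By Lemma 4.4(iii), $x_3\ne c$ implies $y_3\ne c$. Lemma 4.4(iv) then gives property $(\ast)$ for this oracle. The proofs of Lemma 4.5 and Theorem 4.6(b) use nothing else about the oracle. ∎

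## 5. Concluding remarks

The convergence theorem of [17] holds without a qualification condition, and this feature does not survive the two extensions considered here. It is lost with a second inner level, already in $\mathbb R^3$, and with a second proximal term, already in $\mathbb R^4$. The problems of Corollary 4.9 satisfy the assumptions of [17] with $g=g_1+g_2$. Thus iBiG-SAM solves them when the proximal map of the sum is given exactly, but no finite inner loop built from the two separate proximal maps can preserve that guarantee.

For multilevel problems, formula (1.3) shows that each level before the last at which growth is not assumed costs one further limit, until the bound $n-1$ is reached. Our upper bounds count limits and make no claim of efficiency. Algorithm 3.1 uses rapidly growing weights, and Theorem 3.5 is an existence result for an exact oracle. The best rates attainable when the growth constants are known at all levels are not addressed here.
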